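\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prp}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\cO}{\overline{\Omega}}
\newcommand{\vu}{\overline{v}}
\newcommand{\vl}{\underline{v}}

\begin{document}

\title[A short convergence proof under state constraints]{A short proof of convergence for the time discretization of discounted control problems with convex state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give an elementary proof of a theorem of Alla, Falcone and Saluzzi on the Euler discretization of an infinite horizon control problem with state constraints. The constraint is the closure of a bounded open convex set, the control set is compact, the data are continuous and Lipschitz in the state, and at each boundary point some velocity points strictly inward. Under these assumptions the discrete value functions converge uniformly to the value function. The proof shows that the largest gap $S$ between their upper and lower limits satisfies $S\le e^{-\lambda\tau}S$ for some $\tau>0$, where $\lambda$ is the discount rate. It uses dynamic programming and a single inward displacement of a trajectory, and no viscosity solutions. It applies to every $\lambda>0$ and also yields the continuity of the value function.
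\end{abstract}

\maketitle

\section{Introduction}

Consider the controlled system
\begin{equation}\label{eq:dyn}
\dot y(s)=f(y(s),u(s)),\quad s\ge0,\qquad y(0)=x\in\cO,
\end{equation}
where $\Omega\subset\R^d$ is bounded and open, and $u$ ranges over the set $\U$ of measurable functions from $[0,\infty)$ to a compact set $U\subset\R^m$. Write $\U_x$ for the controls whose trajectory stays in $\cO$ at all times. Given a running cost $\ell$ and a discount rate $\lambda>0$, the \emph{value function} is
\begin{equation}\label{eq:v}
v(x)=\inf_{u\in\U_x}\int_0^\infty \ell(y(s),u(s))e^{-\lambda s}\,ds .
\end{equation}
Its discrete counterpart, with time step $h>0$ and $\beta=1-\lambda h$, is the bounded solution of
\begin{equation}\label{eq:HJBh}
v_h(x)=\inf_{u\in U_h(x)}\bigl\{h\ell(x,u)+\beta v_h(x+hf(x,u))\bigr\},\qquad x\in\cO,
\end{equation}
where $U_h(x)=\{u\in U: x+hf(x,u)\in\Omega\}$. Alla, Falcone and Saluzzi \cite[Theorem 3.2]{AFS} state that $v_h\to v$ uniformly on $\cO$ when $\Omega$ is convex, the data are Lipschitz in the state, an inward pointing condition holds, and $\lambda$ exceeds the Lipschitz constant $L_f$ of $f$. The purpose of this note is to prove that theorem directly.

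Without constraints, the scheme goes back to Capuzzo Dolcetta \cite{CD83} and Falcone \cite{F87}. With constraints, its analysis has rested on the work of Soner \cite{S86}, who proved the continuity of $v$ under an inward pointing condition and characterized $v$ as a constrained viscosity solution; see also Ishii--Koike \cite{IK96} and \cite[Chapter IV]{BCD}. Camilli and Falcone \cite{CF96} proved convergence of time-discrete schemes to that solution and studied the rate. The argument of \cite{AFS} extracts a limit by the Ascoli--Arzel\`a theorem, verifies the viscosity inequalities with tools from multivalued analysis, and invokes Soner's uniqueness theorem. Its first step relies on a Lipschitz bound for $v_h$ which does not hold in general (Remark \ref{rmk:jump}). The relaxed limits of Barles--Perthame \cite{BP87} and Barles--Souganidis \cite{BS91} avoid such bounds, but they call for a comparison theorem for semicontinuous functions up to the boundary.

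Other authors work with trajectories. Baier, Chahma and Lempio \cite{BCL} obtain first order convergence of Euler trajectories for smooth constraints by combining continuous and discrete stability theorems. Rieger \cite{R16} treats weaker assumptions by inflating the scheme. Recently Gianatti, Mierez and Silva \'Alvarez \cite{GMS} proved convergence of discrete value functions without a comparison principle, on a large class of domains. They consider finite horizon problems with $\dot y=u$, a convex set $U$ with $0$ in its interior, and a cost convex in $u$.

Our proof borrows two ideas. One is the pair of relaxed limits of \cite{BP87}. The other is Soner's way of correcting a trajectory: use an inward control briefly, then replay the original control. The contribution here is to combine them so that the correction is needed only \emph{once}, near a point where the gap between the two limits is largest, and only on a short time interval. The discount factor then forces the gap to vanish. We treat the continuous problem as the case $h=0$ of the scheme, so one estimate gives both inequalities between the limit and $v$, as well as the continuity of $v$. No Hamilton--Jacobi equation, equicontinuity estimate, relaxed control or theorem on neighbouring feasible trajectories is used, and the restriction $\lambda>L_f$ is not needed.

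Section \ref{sec:2} lists the assumptions and sets up the dynamic programming principle for $h\ge0$. Section \ref{sec:3} proves the convergence theorem.

\section{The constrained infinite horizon problem}\label{sec:2}

We work under the \emph{assumptions} of \cite{AFS}:
\begin{itemize}
\item[\emph{A0.}] $\Omega\subset\R^d$ is nonempty, bounded, open and convex;
\item[\emph{A1.}] $U\subset\R^m$ is nonempty and compact;
\item[\emph{A2.}] $f:\R^d\times U\to\R^d$ is continuous, and Lipschitz in $x$ uniformly in $u$;
\item[\emph{A3.}] $\ell:\R^d\times U\to\R$ is continuous, and Lipschitz in $x$ uniformly in $u$;
\item[\emph{A4.}] for each $x\in\partial\Omega$ there are $a\in U$ and $\theta>0$ with $x+\theta f(x,a)\in\Omega$.
\end{itemize}
Assumption A4 says that $f(x,a)$ is interior to the tangent cone of $\cO$ at $x$. It is the standing hypothesis (2.21) of \cite{AFS}, and without it $U_h(x)$ would be empty at some boundary point for every $h$.

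Only the values of $f$ and $\ell$ on $\cO\times U$ affect $v$ and $v_h$. After multiplying by a cutoff in $x$, we may therefore assume that both are bounded by $M\ge1$ and $L$-Lipschitz in $x$, with $L\ge1$, on all of $\R^d\times U$.

Convexity enters only through the following familiar cone property.

\begin{lem}\label{lem:cone}
For every $x\in\cO$ there are $a\in U$ and $r\in(0,1]$ such that
\begin{equation}\label{eq:cone}
y+s\xi\in\Omega\quad\text{whenever}\quad y\in\cO,\ \ |y-x|\le r,\ \ |\xi-f(x,a)|\le r,\ \ 0<s\le r .
\end{equation}
\end{lem}

\begin{proof}
Take $a$ and $\theta$ as in A4; such a pair obviously exists for $x\in\Omega$ too. Since $\Omega$ is open, there is a positive $r\le\min\{1,\theta\}$ such that $y+\theta\xi\in\Omega$ for all $y,\xi$ as in \eqref{eq:cone}. By convexity the segment from $y\in\cO$ to $y+\theta\xi\in\Omega$ lies in $\Omega$, except possibly for $y$ itself.
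\end{proof}

\subsection{The time-discrete scheme}
We use one notation for all $h\ge0$. For $h>0$, let $[t]_h=h\lfloor t/h\rfloor$ and let $\U^h\subset\U$ consist of the controls that take a constant value $u_n$ on each interval $[nh,(n+1)h)$. For $h=0$, let $[t]_0=t$, $\U^0=\U$ and $v_0=v$. The \emph{$h$-trajectory} from $x\in\cO$ with control $u\in\U^h$ is the solution of
\begin{equation}\label{eq:traj}
y(t)=x+\int_0^{[t]_h}f(y(s),u(s))\,ds .
\end{equation}
For $h=0$ this is \eqref{eq:dyn}. For $h>0$ it is the step function equal on $[nh,(n+1)h)$ to the Euler iterate $y_n$, where $y_0=x$ and $y_{n+1}=y_n+hf(y_n,u_n)$. In both cases $|y(t)-x|\le Mt$.

We call the pair $(y,u)$ \emph{admissible on $[0,T]$} if
\[
y([0,T])\subset\cO\quad(\text{case }h=0),\qquad\quad y_n\in\Omega\ \text{ for }0<nh\le T\quad(\text{case }h>0).
\]
In either case an admissible trajectory lies in $\cO$ on $[0,T]$.

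\begin{lem}\label{lem:push}
Let $x,a,r$ be as in Lemma \ref{lem:cone} and put $\tau=r/(4LM)$. For all $h\ge0$ and all $x'\in\cO$ with $|x'-x|\le\tau$, the $h$-trajectory from $x'$ with constant control $a$ is admissible on $[0,\tau]$.
\end{lem}

\begin{proof}
Let $t\le\tau$ with $s=[t]_h>0$. Then $y(t)=x'+s\xi$, where $\xi$ is the mean of $f(y(\cdot),a)$ over $[0,s]$. Since $|\xi-f(x,a)|\le L(\tau+M\tau)\le r$ and $\tau\le r$, \eqref{eq:cone} gives $y(t)\in\Omega$.
\end{proof}

Finitely many of the open balls $B(x,\tau)$ cover $\cO$. Fix a positive $h_0<1/\lambda$ smaller than all their radii. Then $U_h(x)\neq\emptyset$ for all $x\in\cO$ and $0<h\le h_0$. Also $\U_x\neq\emptyset$, by concatenating admissible pieces of duration $h_0$.

From now on, $O(\cdot)$ denotes a term whose implied constant depends only on $\lambda,L,M$. We write
\[
I_T(y,u)=\int_0^T\ell(y(s),u(s))e^{-\lambda s}\,ds .
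\]
The next statement is the usual dynamic programming principle.

\begin{prp}\label{prp:dpp}
For $0<h\le h_0$, equation \eqref{eq:HJBh} has a unique bounded solution. For $0\le h\le h_0$, $x\in\cO$ and $0\le T\le1$ we have $|v_h(x)|\le M/\lambda$ and
\begin{equation}\label{eq:dpp}
v_h(x)=\inf\bigl\{I_T(y,u)+e^{-\lambda T}v_h(y(T))\bigr\}+O(h),
\end{equation}
the infimum being over the $h$-trajectories from $x$ that are admissible on $[0,T]$.
\end{prp}

\begin{proof}
For $h=0$ the bound is clear, and \eqref{eq:dpp} follows from \eqref{eq:v} by splitting and concatenating controls at time $T$.

For $h>0$ the right-hand side of \eqref{eq:HJBh} is a $\beta$-contraction on the bounded functions on $\cO$, and it preserves the ball of radius $M/\lambda$. This gives existence, uniqueness and the bound. Iterating \eqref{eq:HJBh} $N$ times,
\begin{equation}\label{eq:iter}
v_h(x)=\inf\Bigl\{h\sum_{n=0}^{N-1}\beta^n\ell(y_n,u_n)+\beta^Nv_h(y_N):\ y_1,\dots,y_N\in\Omega\Bigr\}.
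\end{equation}
Take $N=\lfloor T/h\rfloor$, so that $y_N=y(T)$. Then \eqref{eq:dpp} follows, because $T-Nh<h$ and $\beta^{\lfloor s/h\rfloor}=e^{-\lambda s}+O(h)$ for $0\le s\le1$.
\end{proof}

Letting $N\to\infty$ in \eqref{eq:iter} shows that $v_h$ is also the value function of the discrete infinite horizon problem with the constraint $y_n\in\Omega$ for $n\ge1$.

\begin{rmk}\label{rmk:jump}
\textbf{The functions $v_h$ can be discontinuous.} This remark is not used below. Take $\Omega=(0,1)$, $U=\{-1,1\}$, $f(x,u)=u$, $\ell(x,u)=-u$ and $0<h<\min\{1/2,1/\lambda\}$. Then A0--A4 hold and $\lambda>L_f=0$. The discrete cost is
\[
-\sum_{n\ge0}\beta^n(y_{n+1}-y_n)=x-(1-\beta)\sum_{n\ge1}\beta^{n-1}y_n ,
\]
so a control that maximizes every $y_n$ is optimal. This is $(1,-1,1,\dots)$ for $1-2h<x<1-h$, and $(-1,1,-1,\dots)$ for $x=1-h$. Hence $v_h$ jumps from $-h/(1+\beta)$ to $h/(1+\beta)$ at $x=1-h$. The continuity and the Lipschitz bound asserted in \cite[Theorem 2.2]{AFS} therefore fail here, which is why we take $v_h$ to be the unique \emph{bounded} solution of \eqref{eq:HJBh}.
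\end{rmk}

\section{The convergence theorem}\label{sec:3}

We need one more standard fact, the approximation of a measurable control by step controls.

\begin{lem}\label{lem:step}
For every $u\in\U$ there are controls $w_h\in\U^h$, $h\ge0$, with $w_0=u$ and $w_h\to u$ almost everywhere as $h\to0$.
\end{lem}

\begin{proof}
On each interval $[nh,(n+1)h)$, let $\mu_h$ be the mean of $u$ and let $w_h$ be a point of $U$ nearest to $\mu_h$. Then $|w_h(t)-u(t)|\le2|\mu_h(t)-u(t)|$, which tends to $0$ at every Lebesgue point $t$ of $u$.
\end{proof}

\begin{teo}\label{teo:main}
Assume A0--A4 and let $\lambda>0$. Then $v$ is continuous on $\cO$, and $v_h\to v$ uniformly on $\cO$ as $h\to0^+$.
\end{teo}

\begin{proof}
For $x\in\cO$ define
\[
\vu(x)=\lim_{\delta\to0^+}\sup\bigl\{v_h(x'):\ h\ge0,\ x'\in\cO,\ h+|x'-x|\le\delta\bigr\},
\]
and define $\vl(x)$ in the same way with $\inf$ in place of $\sup$. Since $h=0$ is allowed, $\vl\le v\le\vu$. The function $\vu-\vl$ is bounded and upper semicontinuous, so it attains its maximum $S\ge0$ at some point $x\in\cO$, which we now fix. It suffices to prove $S=0$. Indeed, $(h,x')\mapsto v_h(x')$ is then continuous at every point of the compact set $\{0\}\times\cO$, and this gives both assertions.

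Let $a,r,\tau$ be given at $x$ by Lemmas \ref{lem:cone} and \ref{lem:push}. Note that
\begin{equation}\label{eq:tau}
L\tau\le\tfrac14,\qquad M\tau\le\tfrac r4,\qquad LM\tau=\tfrac r4 .
\end{equation}
Let $\sigma\in(0,\tau]$ be small. The objects chosen below depend on $\sigma$, whereas $x,a,r,\tau$ do not.

\smallskip
\emph{a) A nearly optimal trajectory for the lower limit.}
Choose $k\ge0$ and $x'\in\cO$ with $k+|x'-x|\le\sigma^2$ and $v_k(x')\le\vl(x)+\sigma$. By \eqref{eq:dpp} there is a $k$-trajectory $(y,u)$ from $x'$, admissible on $[0,\tau]$, such that
\begin{equation}\label{eq:lower}
\vl(x)\ge I_\tau(y,u)+e^{-\lambda\tau}v_k(y(\tau))-O(\sigma).
\end{equation}
With $(y,u)$ fixed, choose $h\ge0$ and $x''\in\cO$ with $h+|x''-x|\le\sigma^2$ and $v_h(x'')\ge\vu(x)-\sigma$. The definition of $\vu$ allows $h$ to be as small as we wish. By Lemma \ref{lem:step} and dominated convergence, we can thus arrange that some $w\in\U^h$ satisfies
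\begin{equation}\label{eq:w}
\int_0^\tau\bigl(|f(y,w)-f(y,u)|+|\ell(y,w)-\ell(y,u)|\bigr)\,ds\le\sigma^2 .
\end{equation}

\smallskip
\emph{b) An admissible competitor for the upper limit.}
Follow the $h$-trajectory from $x''$ with constant control $a$ up to time $\sigma$. It is admissible by Lemma \ref{lem:push}, and it stays within $O(\sigma)$ of $x$. By \eqref{eq:traj} and \eqref{eq:dpp}, its endpoint $p\in\cO$ satisfies
\begin{equation}\label{eq:p}
p=x+\sigma f(x,a)+O(\sigma^2),\qquad v_h(x'')\le v_h(p)+O(\sigma).
\end{equation}
Let $z$ be the $h$-trajectory from $p$ with control $w$, and set
\[
D=\sup_{0\le t\le\tau}|z(t)-y(t)-\sigma f(x,a)| .
\]
Subtract the equations \eqref{eq:traj} for $z$ and $y$. Using \eqref{eq:w}, \eqref{eq:p} and $h,k,|x'-x|\le\sigma^2$, we find
\[
z(t)-y(t)-\sigma f(x,a)=\int_0^t\bigl(f(z,w)-f(y,w)\bigr)\,ds+O(\sigma^2),\qquad 0\le t\le\tau .
\]
Since $|z-y|\le D+M\sigma$, it follows from \eqref{eq:tau} that
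\[
D\le L\tau(D+M\sigma)+O(\sigma^2)\le\tfrac14D+\tfrac14r\sigma+O(\sigma^2).
\]
Hence $D\le r\sigma$ for all small $\sigma$. In other words, for $0\le t\le\tau$,
\[
z(t)=y(t)+\sigma\xi(t)\qquad\text{with}\quad|\xi(t)-f(x,a)|\le r .
\]
Moreover $y(t)\in\cO$ and $|y(t)-x|\le\sigma^2+M\tau\le r$. So \eqref{eq:cone} gives $z(t)\in\Omega$. Thus $(z,w)$ is admissible on $[0,\tau]$, and $|z-y|=O(\sigma)$ there.

\smallskip
\emph{c) The gap contracts.}
By the choice of $x''$, \eqref{eq:p} and \eqref{eq:dpp},
\[
\vu(x)\le v_h(p)+O(\sigma)\le I_\tau(z,w)+e^{-\lambda\tau}v_h(z(\tau))+O(\sigma).
\]
Also $I_\tau(z,w)=I_\tau(y,u)+O(\sigma)$, by A3 and \eqref{eq:w}. Subtracting \eqref{eq:lower}, we obtain
\[
S\le e^{-\lambda\tau}\bigl(v_h(z(\tau))-v_k(y(\tau))\bigr)+O(\sigma).
\]
Let $\sigma\to0$ along a sequence for which $y(\tau)$ converges to some $\hat x\in\cO$. Then $z(\tau)\to\hat x$ and $h,k\to0$, so
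\[
S\le e^{-\lambda\tau}\bigl(\vu(\hat x)-\vl(\hat x)\bigr)\le e^{-\lambda\tau}S .
\]
Therefore $S=0$.
\end{proof}

\begin{rmk}\label{rmk:nonconvex}
\textbf{Nonconvex constraints.} Convexity and A4 were used only to prove Lemma \ref{lem:cone}. Under A1--A3, the theorem therefore holds for every bounded open set $\Omega$ such that \eqref{eq:cone} is satisfied, for some $a$ and $r$, at each boundary point; at interior points \eqref{eq:cone} is automatic.

This includes domains of class $C^1$ on which every $x\in\partial\Omega$ admits a control $a$ with $f(x,a)\cdot\eta(x)<0$, where $\eta$ is the outer normal. To see this, write $\Omega=\{g<0\}$ near $x$, with $g\in C^1$ and $\nabla g(x)=\eta(x)$. For small $r$, the mean value theorem gives $g(y+s\xi)<g(y)\le0$ for all $y,\xi,s$ as in \eqref{eq:cone}.
\end{rmk}

\section{Conclusions}

Under A0--A4, uniform convergence of the scheme \eqref{eq:HJBh} follows from the dynamic programming principle and the cone property \eqref{eq:cone}, for any positive discount rate. The limit is identified with the value function directly, without passing through the Hamilton--Jacobi equation. The argument is qualitative and gives no rate of convergence; for error estimates we refer to \cite{CF96,BCL}.

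\begin{thebibliography}{99}

\bibitem{AFS} A. Alla, M. Falcone, L. Saluzzi, \emph{A tree structure algorithm for optimal control problems with state constraints}, arXiv:2009.12384 (2020). Statements and numbering are quoted from the arXiv version.

\bibitem{BCL} R. Baier, I. A. Chahma, F. Lempio, \emph{Stability and convergence of Euler's method for state-constrained differential inclusions}, SIAM J. Optim. 18 (2007), 1004--1026.

\bibitem{BCD} M. Bardi, I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, Boston, 1997.

\bibitem{BP87} G. Barles, B. Perthame, \emph{Discontinuous solutions of deterministic optimal stopping time problems}, RAIRO Mod\'el. Math. Anal. Num\'er. 21 (1987), 557--579.

\bibitem{BS91} G. Barles, P. E. Souganidis, \emph{Convergence of approximation schemes for fully nonlinear second order equations}, Asymptotic Anal. 4 (1991), 271--283.

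\bibitem{CF96} F. Camilli, M. Falcone, \emph{Approximation of optimal control problems with state constraints: estimates and applications}, IMA Vol. Math. Appl. 78, Springer, New York, 1996, 23--57.

\bibitem{CD83} I. Capuzzo Dolcetta, \emph{On a discrete approximation of the Hamilton--Jacobi equation of dynamic programming}, Appl. Math. Optim. 10 (1983), 367--377.

\bibitem{F87} M. Falcone, \emph{A numerical approach to the infinite horizon problem of deterministic control theory}, Appl. Math. Optim. 15 (1987), 1--13.

\bibitem{GMS} J. Gianatti, F. Mierez, F. J. Silva \'Alvarez, \emph{Approximation of deterministic mean field games with state constraints}, arXiv:2612.37710 (2026).

\bibitem{IK96} H. Ishii, S. Koike, \emph{A new formulation of state constraint problems for first-order PDEs}, SIAM J. Control Optim. 34 (1996), 554--571.

\bibitem{R16} J. Rieger, \emph{The Euler scheme for state constrained ordinary differential inclusions}, Discrete Contin. Dyn. Syst. Ser. B 21 (2016), 2729--2744.

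\bibitem{S86} H. M. Soner, \emph{Optimal control with state-space constraint I}, SIAM J. Control Optim. 24 (1986), 552--561.

\end{thebibliography}

\end{document}
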